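# When Synthetic Comparisons Become Undetectable: Sharp Limits for Ranking Inference under Iterative Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what can be learned from a Bradley–Terry–Luce (BTL) dataset that has been enlarged, for $T$ rounds, with comparisons drawn from its own maximum likelihood estimator (MLE). Jin and Yu (2026) gave error rates and a normal approximation for this workflow, with a variance computed from the round in which each comparison was made. We determine the limits of inference when only the pooled win counts remain. We assume $n$ items with bounded scores, polynomially many rounds, and one comparison per edge of Erdős–Rényi graphs with $n^{-1+\varepsilon}\le p\le n^{-\varepsilon}$.

When $Tp\gg\log^2 n$, the pooled data are within vanishing total variation distance of a mixture of genuine BTL datasets. No test then detects the augmentation, and confidence intervals cannot adapt to its absence. When $Tp\ll\log^2 n$, an explicit test detects even one synthetic round, provided the scores are nondegenerate, for example if they contain three separated groups of linear size. For such scores we find the exact optimal asymptotic power across the transition. We also prove that no estimator based on the pooled counts improves, in the local minimax sense, on the iterative MLE's variance inflation $\sum_{t\le T+1}t^{-2}$ for a score difference.

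## 1 Introduction

Rankings built from pairwise comparisons are used in sports, in choice modelling and in the evaluation of language models (Chiang et al., 2024). The standard model is that of Bradley and Terry (1952) and Luce (1959). Each of $n$ items has a score $\theta_i^*$, and
$$\mathbb P(i\text{ beats }j)=\sigma(\theta_i^*-\theta_j^*),\qquad \sigma(x)=1/(1+e^{-x}).$$

Because human judgments are costly, a dataset may be enlarged with judgments produced by a fitted model. Jin and Yu (2026) analyze the following workflow. One round of real comparisons is collected on an Erdős–Rényi graph $\mathcal G(n,p)$. Each later round is simulated from the MLE of all earlier rounds, and nothing is discarded. Under a density condition on the graphs, they show that the MLE keeps the $\ell_2$ and $\ell_\infty$ rates of the real round and is asymptotically normal.

Their estimator needs only the pooled table of wins and losses. Their standard error also needs the *provenance* of the data, meaning the round of each comparison and the fact that the later rounds are synthetic. This information matters a great deal. A table with $T+1$ genuine rounds determines a score difference to order $(npT)^{-1/2}$, while an augmented table of the same size determines it only to order $(np)^{-1/2}$.

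We ask how far their results can be improved from the table alone. Can the table reveal which of these two errors applies? Can another estimator extract more from it? For bounded scores, polynomially sparse graphs, polynomially many rounds and one comparison per edge, we answer both questions.

1. **Augmentation hides itself after about $p^{-1}\log^2 n$ rounds.** Well beyond this point, the table is indistinguishable from a genuine one (Theorem 1). A confidence interval that is valid under augmentation must then be too long, by a factor of order $\sqrt T$, on some genuine data (Corollary 1).

2. **Before that point it can be detected, and the optimal power is explicit.** For nondegenerate scores, the best asymptotic power at level $\alpha$ is
$$\Phi\left(\Phi^{-1}(\alpha)+\gamma(\theta^*)\,\frac{\frac12+\frac13+\dots+\frac1{T+1}}{\sqrt{(T+1)p}}\right),$$
where $\gamma$ is defined in (2). A test computed from the table attains this power (Theorem 2). In particular, a table that is half synthetic is exposed with probability tending to one, while a sufficiently synthetic table is not exposed at all.

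3. **The iterative MLE has the optimal constant.** Its variance exceeds that of the real-data MLE by the factor $\sum_{t\le T+1}t^{-2}$, which increases to $\pi^2/6$. Without provenance, every estimator pays this factor in local minimax risk (Theorem 3).

### 1.1 Related Works

**Ranking.** Entrywise rates and limit laws for the BTL MLE on sparse graphs were obtained by Chen et al. (2019) and Gao et al. (2023). Yang and Ma (2026) treat general graphs and adaptively added comparisons whose outcomes are genuine. Our model, and the use of a one-step martingale expansion to analyze it, come from Jin and Yu (2026). Our test statistic is a goodness-of-link statistic in the sense of Pregibon (1980), and is related to the heterogeneity test of Chesher (1984). The constant $\gamma$ uses the split of edge functions into gradient and cyclic parts (Jiang et al., 2011).

**Model collapse.** The factor $\pi^2/6$ was found by Gerstgrasser et al. (2024) for linear regression. Dey and Donoho (2024) extended it to fixed-dimensional exponential families, and Barzilai and Shamir (2025) gave finite-sample guarantees for iterated MLE. These works compute the risk of given estimators. Amin et al. (2026) show, in a related model, that equal weighting is suboptimal when the order of the rounds is known. Dale et al. (2026) bound the Fisher information of synthetic data by that of the real data. Such data-processing bounds give the constant $1$ in Theorem 3, which we raise to the sharp value.

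**Indistinguishability.** The closest testing problem is sample amplification (Axelrod et al., 2020, 2022), where shuffling is also used to hide synthetic samples. There the verifier knows the true distribution, and in standard high-dimensional product models only a vanishing fraction of samples can be added. Here the parameter is unknown, and the undetectable regime is the one with many synthetic samples. We know of no earlier detection threshold for the accumulating workflow.

Our proof draws on three existing ideas:

- conditioning on a noisy MLE (Barber and Janson, 2022);
- using discrete gradients of a log-density to compare a law with a mixture of product laws (Eldan, 2018; Austin, 2019);
- insertion ratios of point processes (Papangelou, 1974).

### 1.2 Notation

Let $\Theta=\{\theta\in\mathbb R^n:\mathbf 1^\top\theta=0\}$, and let $\mathcal P$ be the orthogonal projection onto $\Theta$. For a pair $e=(i,j)$ with $i<j$, put $b_e=\mathbf e_i-\mathbf e_j$ and $\sigma_e(\theta)=\sigma(b_e^\top\theta)$. Define $\sigma_e'$ and $\sigma_e''$ likewise. An omitted argument is $\theta^*$. We write $\tau_e=\tanh(b_e^\top\theta^*/2)=2\sigma_e-1$, so that $\sigma_e''=-\tau_e\sigma_e'$.

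For matrices, $\dagger$ is the pseudoinverse and $\|\cdot\|$ is the spectral norm. The standard normal distribution function is $\Phi$, and TV is total variation distance. We abbreviate
$$d=np,\qquad M=T+1,\qquad \lambda=(\log n)^{3/4},\qquad \kappa=\lambda/\sqrt d .$$
Limits are taken as $n\to\infty$. Constants in $O(\cdot)$ and $\lesssim$ depend only on the fixed constants in our assumptions, and $\tilde O$ also hides powers of $\log n$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-K})$ for every fixed $K$.

### 1.3 Roadmap

Section 2 defines the two data models, Section 3 states the results, and Section 4 outlines the main proof. Section 5 discusses what remains open. Complete proofs are in Appendices A–E.

## 2 Model Formulation

In each round $t=0,\dots,T$, each pair $e$ is sampled independently with probability $p$. Let $G_e^t$ be the indicator of this event. A sampled pair is compared once, with outcome $y_e^t\sim\mathrm{Bernoulli}(\sigma_e(\theta^{(t)}))$. Put
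$$\ell_t(\theta)=\sum_eG_e^t\big\{\log(1+e^{b_e^\top\theta})-y_e^t\,b_e^\top\theta\big\},\qquad \mathcal L_t=\sum_{s\le t}\ell_s .$$
The real round uses $\theta^{(0)}=\theta^*$. Afterwards $\theta^{(t+1)}$ is the minimizer of $\mathcal L_t$ on $\Theta$, or $0$ if there is no unique minimizer. This is Algorithm 1 of Jin and Yu (2026) with $L=1$.

The *history* $\omega$ lists, for each slot $(t,e)$, whether it is empty and otherwise its outcome. The analyst sees only the *pooled table*
$$X=(N_e,W_e)_e,\qquad N_e=\sum_tG_e^t,\qquad W_e=\sum_tG_e^ty_e^t .$$
The final MLE $\hat\theta=\theta^{(T+1)}$ is a function of $X$.

Let $P_{\theta^*}$ be the law of $X$ under this workflow. Let $Q_\theta$ be its law when all rounds are genuine, that is, drawn independently with scores $\theta$. The counts $(N_e)_e$ have the same law in both models.

**Assumption 1.** For fixed $A,B,\varepsilon>0$, we have $\theta^*\in\Theta$, $\|\theta^*\|_\infty\le B$, $n^{-1+\varepsilon}\le p\le n^{-\varepsilon}$ and $1\le T\le n^A$.

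Our lower bounds use only the neighborhood
$$\mathcal N=\{\theta\in\Theta:\|\theta-\theta^*\|_\infty\le \log n/\sqrt d\}.$$
They therefore apply even to procedures that know $p$, $T$ and $\mathcal N$.

## 3 Main Results

### 3.1 The Detection Threshold

For $e=(i,j)$, define
$$a_i(\theta)=\frac1n\sum_{k=1}^n\sigma'(\theta_i-\theta_k),\qquad h_e(\theta)=\frac12\tanh\Big(\frac{\theta_i-\theta_j}2\Big)\Big(\frac1{a_i(\theta)}+\frac1{a_j(\theta)}\Big).\tag{1}$$
We will see that augmentation shifts the log-odds of the table in the direction $h$. A shift of the form $b_e^\top g$ only changes the scores, so the detectable size of $h$ is
$$\gamma(\theta)^2=\min_{g\in\Theta}\ \frac1{n^2}\sum_e\sigma_e'(\theta)\big(h_e(\theta)-b_e^\top g\big)^2 .\tag{2}$$
Finally, put
$$\Delta_T=\sum_{t=2}^{T+1}\frac1t,\qquad \mu=\frac{\gamma(\theta^*)\,\Delta_T}{\sqrt{(T+1)p}} .$$

**Theorem 1 (Lower bound for detection).** *Let Assumption 1 hold.*

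*(a) There is a probability measure $\Pi$ on $\mathcal N$ such that*
$$\mathrm{TV}\Big(P_{\theta^*},\int Q_\theta\,d\Pi(\theta)\Big)\lesssim\frac{\log n}{\sqrt{Tp}} .$$

*(b) Suppose also that $\gamma(\theta^*)\ge\gamma_0$ for a fixed $\gamma_0>0$, and fix $\alpha\in(0,1)$. Every test $\varphi(X)\in[0,1]$ with $\sup_{\theta\in\mathcal N}\mathbb E_{Q_\theta}\varphi\le\alpha+o(1)$ satisfies*
$$\mathbb E_{P_{\theta^*}}\varphi\le\Phi\big(\Phi^{-1}(\alpha)+\mu\big)+o(1).$$

*Proof.* See Appendix B. ∎

To match this bound, let $\hat\gamma=\gamma(\hat\theta)$, $\bar N=\binom n2^{-1}\sum_eN_e$ and
$$U=\sum_eh_e(\hat\theta)\big(W_e-N_e\sigma_e(\hat\theta)\big).$$
Our test declares the table augmented when
$$U>\tfrac54\,n\hat\gamma^2+\Phi^{-1}(1-\alpha)\,n\hat\gamma\sqrt{\bar N}.\tag{3}$$
It requires neither $p$ nor $T$.

**Theorem 2 (An optimal test).** *Let Assumption 1 hold, let $\gamma(\theta^*)\ge\gamma_0$, and fix $\alpha\in(0,1)$. Uniformly over such $\theta^*$, the test (3) rejects with probability at most $\alpha+o(1)$ under $Q_{\theta^*}$, and with probability $\Phi(\Phi^{-1}(\alpha)+\mu)+o(1)$ under $P_{\theta^*}$.*

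*Proof.* See Appendix C. ∎

Under these conditions, $\mu\to\infty$ when $Tp\ll\log^2n$, and $\mu\to0$ when $Tp\gg\log^2n$. In between, if $T\sim x\,p^{-1}\log^2(1/p)$, then $\mu=\gamma(\theta^*)/\sqrt x+o(1)$. The transition thus occurs when the table holds about $\log^2(1/p)$ comparisons per pair.

The condition on $\gamma$ fails when the scores take only two values. Three separated groups are enough.

**Proposition 1 (Nondegeneracy).** *Let $\|\theta\|_\infty\le B$ and $c>0$. Suppose there are three sets of at least $cn$ items each, such that every score in one set exceeds every score in the next by at least $c$. Then $\gamma(\theta)\ge\gamma_0(B,c)>0$.*

*Proof.* See Appendix E. ∎

### 3.2 Limits of Estimation and Uncertainty Quantification

Let $\bar H=p\sum_e\sigma_e'b_eb_e^\top$ be the Fisher information of one real round. Put
$$R_e=b_e^\top\bar H^\dagger b_e\asymp\frac1d,\qquad \zeta_T=\sum_{t=1}^{T+1}\frac1{t^2}.$$
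An analyst who can identify the real round can estimate $b_e^\top\theta^*$ with asymptotic variance $R_e$.

**Theorem 3 (The constant cannot be improved).** *Let Assumption 1 hold, and let $f$ be a pair. Every estimator $\hat\psi(X)$ satisfies*
$$\sup_{\theta\in\mathcal N}\mathbb E_{P_\theta}\big(\hat\psi-b_f^\top\theta\big)^2\ge(1-o(1))\,\zeta_TR_f .$$
*Under $P_{\theta^*}$, the iterative MLE satisfies $b_f^\top(\hat\theta-\theta^*)/\sqrt{\zeta_TR_f}\rightsquigarrow N(0,1)$.*

*Proof.* See Appendix D. ∎

The new part is the lower bound. In their range of $p$, the normal limit is that of Jin and Yu (2026).

**Corollary 1 (No adaptive confidence intervals).** *Let Assumption 1 hold with $Tp/\log^2n\to\infty$, and fix $\alpha<1/2$ and $\delta>0$. Suppose an interval $I(X)$ covers $b_f^\top\theta$ with $P_\theta$-probability at least $1-\alpha$ for all $\theta\in\mathcal N$. Then there is $c(\delta)>0$ such that, for all large $n$, some $\theta\in\mathcal N$ satisfies*
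$$Q_\theta\big(|I|\ge c(\delta)/\sqrt{np}\big)\ge1-2\alpha-\delta .$$

*Proof.* Let $\theta'=\theta^*+xb_f/\sqrt d$ for a small constant $x>0$. The true scores enter only through round $0$, so Pinsker's inequality gives $\mathrm{TV}(P_{\theta^*},P_{\theta'})\le Cx$. Hence $I$ contains both $b_f^\top\theta^*$ and $b_f^\top\theta'$ with $P_{\theta^*}$-probability at least $1-2\alpha-Cx$. By Theorem 1(a), the same holds up to $o(1)$ under some $Q_\theta$ with $\theta\in\mathcal N$. ∎

For comparison, intervals of length $O((npT)^{-1/2})$ suffice when the table is known to be genuine.

## 4 Proof Sketch of Theorem 1

A scalar analogue explains the threshold. Suppose each new observation equals the running mean plus standard Gaussian noise. After $T$ such steps, the residual sum of squares has mean $\sum_{t=1}^Tt/(t+1)=T-\Delta_T$. For independent observations it would have mean $T$.

Self-generated data therefore fit too well, by $\Delta_T$ degrees of freedom per parameter. In the BTL model this suggests a signal of order $n\Delta_T$ against noise of order $\sqrt{n^2pT}$. The proof shows that the table contains no stronger signal.

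**Step I: An auxiliary parameter.** We couple the history with a random vector $\vartheta$, a corrected and perturbed version of $\hat\theta$. Given $\vartheta$, we compare the table with a product law. The Efron–Stein inequality reduces this comparison to the effect of inserting one extra outcome.

**Step II: Averaging over the unknown round.** An outcome inserted in round $t$ changes every later fitted model, and hence the likelihood of all later data. Relative to the product law, the effect has order $1/((t+1)\sqrt d)$, which is too large. However, the table does not record $t$, so only the sum over $t$ matters. Our choice of $\vartheta$ makes the first-order effects sum to exactly zero.

**Step III: The surviving term.** The second-order effects have order $1/((t+1)d)$. Their harmonic sum concentrates, and it amounts to a shift of the log-odds by $h_e\log T/(Md)$, plus a change of scores. The Neyman–Pearson lemma for this shift gives the bound on power.

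## 5 Discussion

The accumulating workflow preserves the estimation rate, and its MLE makes optimal use of the pooled table for score differences. What the workflow eventually destroys is the evidence of how accurate that table is. Past the threshold, a correct standard error requires information from outside the table.

Three cases remain open.

- With $L\ge2$ comparisons per edge and round, dependence among repeated comparisons may give a further signal.
- Our proofs do not cover constant $p$ or polylogarithmic $np$.
- When $\gamma(\theta^*)=0$, Proposition 2 below gives undetectability already for $Tp\gg\log^{3/2}n$. We do not determine the threshold in that case.

## Appendix A. Preliminaries

Besides the Bernstein and Azuma–Hoeffding inequalities, we use the following standard results.

- **Matrix Bernstein** (Tropp, 2012). Consider a sum of independent centered symmetric $n\times n$ matrices of norm $O(1)$, with matrix variance $O(d)$. Its norm exceeds $x$ with probability at most $2n\exp(-cx^2/(d+x))$.
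- **Efron–Stein** (Boucheron et al., 2013, Theorem 3.1). For a function $F$ of independent variables, $\operatorname{Var}F\le\sum_k\mathbb E(F-F_k)^2$ whenever $F_k$ does not depend on variable $k$.
- **Martingales** (Hall and Heyde, 1980). Martingale differences satisfy $\|\sum D_t\|_{L^q}\le C_q(\sum\|D_t\|_{L^q}^2)^{1/2}$ for $q\ge2$. If they are uniformly $o(1)$ and their conditional variances sum to $1+o_P(1)$, their sum tends to $N(0,1)$.
- **Van Trees** (Gill and Levit, 1995). In a smooth model indexed by $x\in[-a,a]$, with Fisher information at most $\mathcal I$, every estimator of $x$ has maximal squared risk at least $(\mathcal I+\pi^2/a^2)^{-1}$.

Let $N_e^t$ and $W_e^t$ be the counts through round $t$. Define
$$\epsilon_e^t=G_e^t\big(y_e^t-\sigma_e(\theta^{(t)})\big),\qquad \xi_t=\sum_e\epsilon_e^tb_e=-\nabla\ell_t(\theta^{(t)}),$$
$$H_t=\nabla^2\mathcal L_t(\theta^{(t)}),\quad K_t=\nabla^2\mathcal L_{t-1}(\theta^{(t)}),\quad z_t=H_t^\dagger\xi_t,\quad r_t=\theta^{(t+1)}-\theta^{(t)}-z_t .$$

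For a fixed integer $k$, let $\mathcal A_k$ be the set of histories such that, for all $t\le T$,
$$\Big\|\sum_eG_e^tb_eb_e^\top-d\mathcal P\Big\|\le k\kappa d,\qquad \|\nabla^2\ell_t(\theta^*)-\bar H\|\le k\kappa d,\tag{A.1}$$
$$\mathcal L_t\text{ has a unique minimizer on }\Theta,\qquad\|\xi_t\|_\infty\le k\kappa d,\qquad\|\theta^{(t+1)}-\theta^*\|_\infty\le k\kappa .\tag{A.2}$$

**Lemma A.1.** *Assume (A.1), and let $H=\sum_eN_e^tw_eb_eb_e^\top$ with $w_e\in[c,1]$ for a constant $c>0$. Then*
$$\|H^\dagger\|_{\infty\to\infty}=\|H^\dagger\|_{1\to1}\lesssim\frac1{(t+1)d}.$$
*Moreover, $\|\bar H^\dagger\|_{\infty\to\infty}\lesssim1/d$, and*
$$\tfrac12\tau_eR_e=h_e/d+O(1/(nd)).\tag{A.3}$$

*Proof.* Put $m=(1+k\kappa)(t+1)d$ and $J=\mathbf 1\mathbf 1^\top/n$. The matrices
$$S_0=I-m^{-1}\sum_eN_e^tb_eb_e^\top,\qquad S=I-H/m$$
are symmetric and stochastic, and $S\ge cS_0$ entrywise.

By (A.1), $\|S_0-J\|\le2k\kappa$, which is polynomially small in $n$. So $S_0^j\ge J/2$ entrywise for some constant $j$, and hence $S^j\ge c^jJ/2$. This minorization makes $\|S^l-J\|_{\infty\to\infty}$ decay geometrically in $l$. The first claim follows from $H^\dagger=m^{-1}\sum_{l\ge0}(S^l-J)$. The same argument applies to $\bar H$.

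For $x=d^{-1}\operatorname{diag}(a)^{-1}b_e$, direct computation gives $\|\bar Hx-b_e\|_\infty\lesssim1/n$. Therefore $R_e=(1/a_i+1/a_j)/d+O(1/(nd))$, which gives (A.3). ∎

Let $g$ be the minimizer in (2) at $\theta^*$, and put $h_e^\perp=h_e-b_e^\top g$ and $\gamma=\gamma(\theta^*)$. Since $g=\bar H^\dagger p\sum_e\sigma_e'h_eb_e$, we have
$$\|g\|_\infty\lesssim1,\qquad\sum_e\sigma_e'h_e^\perp b_e=0,\qquad\sum_e\sigma_e'h_e^\perp h_e=\sum_e\sigma_e'(h_e^\perp)^2=n^2\gamma^2 .\tag{A.4}$$

**Lemma A.2.** *Assume (A.1). For $\theta\in\Theta$ with $\|\theta\|_\infty\le B+1$, put $H=\nabla^2\mathcal L_t(\theta)$ and $z=-H^\dagger\nabla\mathcal L_t(\theta)$. If $\|z\|_\infty$ is below a small constant, then $\mathcal L_t$ has a unique minimizer $\theta+z+r$ on $\Theta$. It satisfies $\|r\|_\infty\lesssim\|z\|_\infty^2$, $\|r\|_1\lesssim\|z\|_\infty\|z\|_1$ and*
$$\Big\|r+\tfrac12H^\dagger\sum_eN_e^t\sigma_e''(\theta)(b_e^\top z)^2b_e\Big\|_\infty\lesssim\|z\|_\infty^3 .$$

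*Proof.* With $\delta=z+r$, the likelihood equation reads
$$r=-H^\dagger\sum_eN_e^t\big\{\sigma_e(\theta+\delta)-\sigma_e(\theta)-\sigma_e'(\theta)b_e^\top\delta\big\}b_e .$$
All degrees are $O((t+1)d)$. By Lemma A.1, the right side has $\ell_\infty$ norm $O(\|\delta\|_\infty^2)$ and $\ell_1$ norm $O(\|\delta\|_\infty\|\delta\|_1)$.

Brouwer's theorem therefore gives a solution in $\{r\in\Theta:\|r\|_\infty\le\|z\|_\infty\}$. It yields the unique minimizer by strict convexity. The three bounds follow from these norm estimates and Taylor expansion of the braces. ∎

Let $\mathcal F_t$ be generated by all the graphs and by the outcomes of the rounds before $t$. Let $\mathcal A_k^t\in\mathcal F_t$ be the event that (A.1) holds for all rounds and (A.2) holds for the rounds before $t$. The Azuma–Hoeffding inequality gives the following.

> **(M)** Suppose $v_t$ is $\mathcal F_t$-measurable and $\|v_t\|_2\le c_t$ on $\mathcal A_k^t$, with $c_t$ deterministic. Then any fixed subsum of $\sum_t\mathbf 1_{\mathcal A_k^t}v_t^\top\xi_t$ is sub-Gaussian with variance proxy $O(d\sum c_t^2)$.

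We write $Y=O_L(a)$ if $\|Y\mathbf 1_{\mathcal A_k}\|_{L^q}\le C_qa$ for every fixed $q$. Whenever we bound a martingale on $\mathcal A_k$, its increments are understood to carry the indicators $\mathbf 1_{\mathcal A_k^t}$.

**Lemma A.3.** *The event $\mathcal A_1$ holds w.o.p. On $\mathcal A_k$,*
$$\|z_t\|_\infty\lesssim\frac\kappa{t+1},\qquad\|r_t\|_\infty\lesssim\frac{\kappa^2}{(t+1)^2}.\tag{A.5}$$
*On $\mathcal A_k^t$ we have $\|\nabla^2\ell_s(\theta)-\bar H\|\lesssim\kappa d$ for all $s$ and all $\theta$ with $\|\theta-\theta^*\|_\infty\lesssim\kappa$. In spectral norm,*
$$(t+1)H_t^\dagger,\quad tK_t^\dagger\ \ (t\ge1),\quad(t+1)^2\operatorname{Cov}(z_t\mid\mathcal F_t)\quad\text{all equal}\quad\bar H^\dagger+O(\kappa/d).\tag{A.6}$$
*Finally, for every pair $e$,*
$$b_e^\top r_t=-\tfrac12\sum_fN_f^t\sigma_f''(\theta^{(t)})(b_e^\top H_t^\dagger b_f)(b_f^\top z_t)^2+\tilde O\big((t+1)^{-3}d^{-3/2}\big).\tag{A.7}$$
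*The coefficients of the squares are $\mathcal F_t$-measurable and have absolute sum $O(1)$. In particular, $b_e^\top r_t=O_L(1/((t+1)^2d))$.*

*Proof.* Since $\lambda^2\gg\log n$, matrix Bernstein gives (A.1) w.o.p. By (M), w.o.p. we have $\|\xi_t\|_\infty\le\kappa d$ and $\|\sum_{s\le t}z_s\|_\infty\le\kappa/2$ for every $t$ for which $\mathcal A_1^t$ occurs.

On that event $\nabla\mathcal L_t(\theta^{(t)})=-\xi_t$, so Lemmas A.1 and A.2 give (A.5). The remainders sum to $O(\kappa^2)$. Hence $\mathcal A_1^{t+1}$ occurs, and induction gives $\mathcal A_1$. The same lemmas give (A.5) on $\mathcal A_k$.

The Hessian bound follows from (A.1) and the boundedness of $\sigma''$. It implies (A.6), because $\operatorname{Cov}(z_t\mid\mathcal F_t)=H_t^\dagger\nabla^2\ell_t(\theta^{(t)})H_t^\dagger$.

Formula (A.7) is Lemma A.2. Its coefficients have absolute sum $\lesssim(t+1)d\,\|H_t^\dagger b_e\|_1\lesssim1$. The moment bound follows from Minkowski's inequality given $\mathcal F_t$. ∎

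**Lemma A.4.** *Take a history in $\mathcal A_k$, and add to round $t$ a comparison of $e$ with outcome $y$. Put $u_s=y-\sigma_e(\theta^{(s)})$. For $t<s\le M$, the estimate $\theta^{(s)}$ changes by a vector $\psi_s$ that does not depend on $t$, and*
$$\|\psi_s\|_1\lesssim\frac1{sd},\qquad\|\psi_s-u_sK_s^\dagger b_e\|_1\lesssim\frac1{(sd)^2},\qquad\Big\|\psi_s-\frac{u_0}s\bar H^\dagger b_e\Big\|_2\lesssim\frac\kappa{sd}.$$
*For large $n$, adding or deleting one comparison maps $\mathcal A_k$ into $\mathcal A_{k+1}$.*

*Proof.* At $\theta^{(s)}$, the modified loss $\mathcal L_{s-1}$ has gradient $-u_sb_e$ and Hessian $K_s+\sigma_e'(\theta^{(s)})b_eb_e^\top$. By the Sherman–Morrison formula, its Newton step is $(1+O(1/(sd)))\,u_sK_s^\dagger b_e$. Now apply Lemma A.2 and (A.6).

A deletion is handled in the same way. In both cases each estimate moves by $O(1/d)$ and each $\xi_s$ by $O(1)$ in $\ell_\infty$. The matrices in (A.1) move by $O(1)$ in spectral norm. ∎

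## Appendix B. Proof of Theorem 1

Let $\tilde Q_\theta$ be defined like $Q_\theta$, except that the log-odds on pair $e$ are
$$b_e^\top\theta+\frac{\log T}{Md}\,h_e^\perp .$$

**Proposition 2.** *Let Assumption 1 hold with $Tp\ge1$. There is a probability measure $\Pi$ on $\mathcal N$ such that $\mathrm{TV}(P_{\theta^*},\int\tilde Q_\theta\,d\Pi)\lesssim\lambda/\sqrt{Tp}$.*

We prove this in B.1–B.5. Throughout, $T\ge1/p\ge n^\varepsilon$.

### B.1 The Auxiliary Parameter

Put $\Omega=(M/T)K_M$, or $\Omega=\mathcal P$ if the pooled graph is disconnected. Given the history, draw $\eta\sim N(0,\Omega^\dagger)$ and set
$$\vartheta=\hat\theta-\frac{\theta^{(1)}-\theta^*}M+\eta .$$
The pair $(\omega,\vartheta)$ has a strictly positive joint density $\mathsf p$. Define
$$\mathcal B_k=\mathcal A_k\cap\{\|\eta\|_\infty\le k\kappa/\sqrt T\}\cap\{\max_eN_e\le kT/10\}.$$
The event $\mathcal B_1$ holds w.o.p., and on it $\vartheta$ lies in $\mathcal V=\{\|\vartheta-\theta^*\|_\infty\le3\kappa\}$. By Lemma A.4, adding or deleting one comparison with $\vartheta$ held fixed maps $\mathcal B_1$ into $\mathcal B_2$.

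Define the deterministic quantities
$$w=\bar H^\dagger p\sum_f\sigma_f''R_fb_f,\qquad\beta_e=\frac{\log T}M\Big(\frac{h_e}d+\frac12b_e^\top w\Big).$$
By Lemma A.1, $\|w\|_\infty\lesssim1/d$.

Given $\vartheta$, the *reference law* fills all slots independently with probability $p$, using log-odds $b_e^\top\vartheta+\beta_e$. Write $\pi_e(y)$ for its outcome probabilities. Its pooled law is $\tilde Q_{\vartheta'}$, where
$$\vartheta'=\vartheta+M^{-1}\log T\,(g/d+w/2).$$
If $\vartheta\in\mathcal V$, then $\vartheta'\in\mathcal N$. We take $\Pi$ to be the law of $\vartheta'$ given $\vartheta\in\mathcal V$.

### B.2 Reduction to One Insertion

Fix a pair $e$ and an outcome $y$. If slot $(t,e)$ is empty, let $\omega^{+t}$ be the history with $y$ placed in it. Define
$$\rho_t=\frac{\mathsf p(\omega^{+t},\vartheta)}{\mathsf p(\omega,\vartheta)}\cdot\frac{1-p}{p\,\pi_e(y)},\qquad Y_{e,y}=\sum_t(1-G_e^t)(\rho_t-1).$$
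Let $\mathcal G_e$ be generated by $X$, $\vartheta$ and the contents of all slots of the pairs other than $e$.

**Lemma B.1.** *For every fixed $K$,*
$$\mathrm{TV}^2\Big(P_{\theta^*},\int\tilde Q_\theta\,d\Pi\Big)\lesssim\frac pT\sum_{e,y}\big\|\mathbb E[Y_{e,y}\mathbf 1_{\mathcal B_2}\mid\mathcal G_e]\big\|_{L^2}^2+n^{-K}.$$

*Proof.* Fix $\vartheta\in\mathcal V$. Let $F^2$ be the density of the conditional law of $X$ with respect to $\tilde Q_{\vartheta'}$. The squared total variation distance between these laws is at most $1-(\mathbb E_{\tilde Q}F)^2=\operatorname{Var}_{\tilde Q}F$.

Apply Efron–Stein to the slots of the reference law, comparing each slot with its empty state. Writing $X^+$ for the table with one more outcome $y$ on $e$, we obtain
$$\operatorname{Var}_{\tilde Q}F\le\sum_{e,y}\frac{p\,\pi_e(y)}{1-p}\,\mathbb E_{\tilde Q}\big[(M-N_e)(F(X^+)-F(X))^2\big].$$

Every history with table $X^+$ arises from the same number of insertions into histories with table $X$. Counting these insertions under both laws gives
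$$(M-N_e)\,\frac{F(X^+)^2}{F(X)^2}=M-N_e+\mathbb E[Y_{e,y}\mid X,\vartheta].$$
Put $m=M-N_e$ and $x=\mathbb E[Y_{e,y}\mid X,\vartheta]$. The expectation in the Efron–Stein bound is then $\mathbb E[(\sqrt{m+x}-\sqrt m)^2\mid\vartheta]$ under the true law.

Split $x=x_1+x_2$ according to $\mathcal B_2$ and its complement. The part $x_1$ vanishes unless $m\ge T/2$. Therefore
$$(\sqrt{m+x}-\sqrt m)^2\le\min(|x|,x^2/m)\le8x_1^2/T+2|x_2| .$$
Jensen's inequality bounds the $x_1$ term as claimed.

For the $x_2$ term, note that $\pi_e(y)\gtrsim1$ on $\mathcal V$. Changing variables from $\omega$ to $\omega^{+t}$ gives
$$\mathbb E\big[\mathbf 1_{\mathcal V}\mathbf 1_{\mathcal B_2^c}(1-G_e^t)\rho_t\big]\lesssim p^{-1}\mathbb P(\mathcal B_1^c),$$
because a deletion maps $\mathcal B_1$ into $\mathcal B_2$. So the $x_2$ terms are superpolynomially small in total. Average over $\vartheta\in\mathcal V$ and add $\mathbb P(\mathcal V^c)$. ∎

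### B.3 Expansion of the Insertion Ratio

We work on $\mathcal B_2$. Write $b=b_e$, $x_s=b^\top z_s$, $u_s=y-\sigma_e(\theta^{(s)})$ and $u=u_0$. Let $q(\theta)$ be the probability of outcome $y$ on $e$ under scores $\theta$. Sums over $s$ end at $T$.

By the definition of the model,
$$\log\rho_t=-\sum_{s\ge t}\log\frac{q(\theta^{(s+1)})}{q(\theta^{(s)})}+\sum_{s>t}\big[\ell_s(\theta^{(s)})-\ell_s(\theta^{(s)}+\psi_s)\big]+\log\frac{q(\hat\theta)}{\pi_e(y)}+\Gamma_t,\tag{B.1}$$
where $\Gamma_t$ is the change in the Gaussian log-density of $\vartheta$. We use (B.1) to define $\rho_t$ for occupied slots as well, by treating the new outcome as a second comparison in that slot. We expand the four terms in turn.

*First term.* Taylor expansion and (A.5) give
$$\log\frac{q(\theta^{(s+1)})}{q(\theta^{(s)})}=u_sx_s+u\,b^\top r_s-\tfrac12\sigma_e'x_s^2+\tilde O\big((s+1)^{-2}d^{-3/2}\big).$$

*Second term.* Lemmas A.3 and A.4 give
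$$\ell_s(\theta^{(s)})-\ell_s(\theta^{(s)}+\psi_s)=u_s\,b^\top K_s^\dagger\xi_s-\frac{u^2R_e}{2s^2}+\tilde O(s^{-2}d^{-3/2}).$$
In spectral norm,
$$K_s^\dagger-H_s^\dagger=K_s^\dagger\nabla^2\ell_s(\theta^{(s)})H_s^\dagger=s^{-1}H_s^\dagger+O(\kappa/(s^2d)).$$
Hence $u_sb^\top K_s^\dagger\xi_s=u_sx_s+ux_s/s+v_s^\top\xi_s$, where $v_s$ is $\mathcal F_s$-measurable and $\|v_s\|_2\lesssim\kappa/(s^2d)$.

*Third term.* The coordinates of $\eta$ are $O_L((Td)^{-1/2})$, and $b^\top r_0=O_L(1/d)$. So
$$\log\frac{q(\hat\theta)}{\pi_e(y)}=-u_M\big(b^\top\eta-x_0/M+\beta_e\big)+O_L(1/(Td)).$$

*Fourth term.* The insertion shifts the Gaussian mean by $\nu=\psi_M-\mathbf 1\{t=0\}\psi_1/M$, and $\|\nu\|_1\lesssim1/(Td)$. It changes $\Omega$ by a matrix that depends only on $\omega$ and whose entries have absolute sum $O(1+Td\|\psi_M\|_1)=O(1)$. The log-determinant therefore changes by $O(1/(Td))$, and
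$$\Gamma_t=\eta^\top\Omega\nu+O_L(1/(Td)).$$

- For $t\ge1$, Lemma A.4 gives $\eta^\top\Omega\nu=(M/T)u_Mb^\top\eta+O_L(1/(Td))$.
- For $t=0$, the leading parts of $\psi_M$ and $\psi_1/M$ cancel, so $\|\nu\|_2\lesssim\kappa/(Td)$. Then $\eta^\top\Omega\nu=O_L(\kappa/\sqrt{Td})=O_L(1/d)$.

Put $c_0=-1$ and $c_t=1/T$ for $t\ge1$. Collecting the four terms,
$$\log\rho_t=S_t+V_t+E_t+O_L\Big(\frac1{Td}+\frac{\mathbf 1\{t=0\}}d\Big)+\tilde O\Big(\frac{d^{-3/2}}{t+1}\Big),\tag{B.2}$$
where
$$\begin{aligned}
S_t&=u\Big(-x_t+\sum_{s>t}\frac{x_s}s+\frac{x_0}M+c_t\,b^\top\eta\Big),\\
V_t&=\sum_{s\ge t}\big(\tfrac12\sigma_e'x_s^2-u\,b^\top r_s\big)-\tfrac12u^2R_e\sum_{s>t}s^{-2}-u\beta_e,\\
E_t&=-(u_t-u)x_t+\sum_{s>t}v_s^\top\xi_s+(u_M-u)\big(x_0/M+c_t\,b^\top\eta\big).
\end{aligned}$$
By (M) and (A.5),
$$S_t=O_L\Big(\frac1{(t+1)\sqrt d}\Big),\qquad\log\rho_t-S_t=O_L\Big(\frac{\log^Cn}{(t+1)d}\Big).\tag{B.3}$$

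We also have two deterministic bounds on $\mathcal B_2$:
$$\max_t|\log\rho_t|=\tilde O(d^{-1/2}),\qquad\sum_t|S_t|=\tilde O(d^{-1/2}).\tag{B.4}$$
The second follows from (A.5). For the first, return to (B.1). Its first and third terms add up to $\log(q(\theta^{(t)})/\pi_e(y))=O(\kappa)$. Its second term is $O(\sum_s(\|\xi_s\|_\infty\|\psi_s\|_1+d\|\psi_s\|_1^2))=O(\kappa\log n)$. Its last term is $O(\kappa)$, because $\|\Omega\nu\|_1\lesssim1$.

### B.4 Summing over All Rounds

**Lemma B.2.** *On $\mathcal B_2$, we have $\sum_{t=0}^T(\rho_t-1)=O_L(\lambda/d)$.*

*Proof.* By (B.3) and (B.4), $\sum_t|\rho_t-1-\log\rho_t|=O_L(1/d)$. The error terms in (B.2) also sum to $O_L(1/d)$. It remains to sum $S_t$, $E_t$ and $V_t$.

Since $\sum_t\sum_{s>t}x_s/s=\sum_{s\ge1}x_s$ and $\sum_tc_t=0$, we have the exact cancellation
$$\sum_tS_t=0.\tag{B.5}$$

By (M),
$$\sum_tE_t=-\sum_t(u_t-u)x_t+\sum_ss\,v_s^\top\xi_s+(u_M-u)x_0=O_L(\kappa/\sqrt d)=O_L(\lambda/d).$$

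Next,
$$\sum_tV_t=\tfrac12\sigma_e'\sum_s(s+1)x_s^2-u\sum_s(s+1)b^\top r_s-\tfrac12u^2R_e\log T-Mu\beta_e+O(1/d).$$
In the first sum, replace $x_s^2$ by its conditional mean, which is $(R_e+O(\kappa/d))/(s+1)^2$ by (A.6). The difference is a martingale with increments $O_L(1/((s+1)d))$. Hence
$$\sum_s(s+1)x_s^2=R_e\log T+O_L(1/d).$$
The same replacement in (A.7) gives
$$\sum_s(s+1)b^\top r_s=-\frac12\sum_s\frac1{s+1}\,b^\top H_s^\dagger\sum_fN_f^s\sigma_f''R_fb_f+O_L(1/d).$$

By the definition of $w$, the vector $\sum_fN_f^s(\sigma_f''R_f-\sigma_f'b_f^\top w)b_f$ has mean zero. Its coefficients are $O(1/d)$, so by Bernstein's inequality its $\ell_\infty$ norm is $O((s+1)\kappa)$ w.o.p. Replacing $\sigma_f'$ by $\sigma_f'(\theta^{(s)})$ costs the same order. Lemma A.1 then gives
$$\Big\|H_s^\dagger\sum_fN_f^s\sigma_f''R_fb_f-w\Big\|_\infty\lesssim\kappa/d .$$
The exceptional event is negligible for moments, since all quantities are polynomially bounded on $\mathcal B_2$. Thus $\sum_s(s+1)b^\top r_s=-\tfrac12b^\top w\log T+O_L(1/d)$.

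Finally, $\sigma_e'-u^2=\tau_eu$ for both values of $y$. Therefore
$$\sum_tV_t=u\Big\{\big(\tfrac12\tau_eR_e+\tfrac12b^\top w\big)\log T-M\beta_e\Big\}+O_L(1/d).$$
By (A.3) and the definition of $\beta_e$, this is $O_L(1/d)$. ∎

### B.5 The Occupied Slots

**Lemma B.3.** *We have $\big\|\mathbb E[\mathbf 1_{\mathcal B_2}\sum_tG_e^t(\rho_t-1)\mid\mathcal G_e]\big\|_{L^2}=\tilde O(p^{1/4}/d)$.*

*Proof.* Given $\mathcal G_e$, only the placement of the outcomes of $e$ among the rounds is unknown. We first show that $S_t$ hardly depends on this placement.

Compare two placements that both lie in $\mathcal B_2$. At any point, their gradients $\nabla\mathcal L_{s-1}$ differ by $O(s)\,b$. By the mean value theorem and Lemma A.1, their estimates $\theta^{(s)}$ differ by $O(1/d)$ in $\ell_\infty$.

It follows that their vectors $\xi_s$ differ by $O(1)$ in $\ell_\infty$, and their matrices $H_s$ by $O(s+1)$ in $\infty\to\infty$ norm. So their vectors $z_s$ differ by $O(1/((s+1)d))$. Their vectors $\eta$ differ by $O(1/(Td))$. Consequently, their values of $S_t$ differ by $O(1/((t+1)d))$.

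Let $\tilde S_t$ be the value of $S_t$ at the lexicographically first placement in $\mathcal B_2$, or $0$ if there is none. It is $\mathcal G_e$-measurable and satisfies (B.4) and (B.5). By (B.3), (B.4) and $\|G_e^t\|_{L^4}=p^{1/4}$,
$$\Big\|\mathbf 1_{\mathcal B_2}\sum_tG_e^t(\rho_t-1-\tilde S_t)\Big\|_{L^2}=\tilde O(p^{1/4}/d).$$

In the remaining sum $\mathbf 1_{\mathcal B_2}\sum_tG_e^t\tilde S_t$, we may drop the indicator at a superpolynomially small cost. Put $\varpi_t=\mathbb P(G_e^t=1\mid\mathcal G_e)$. By (B.5), the conditional mean of the sum is $\sum_t(\varpi_t-\varpi_0)\tilde S_t$.

Moving an outcome from slot $(0,e)$ to an empty slot $(t,e)$ is a bijection from the placements with $(G_e^0,G_e^t)=(1,0)$ to those with $(0,1)$. It multiplies the density by $\rho_t/\rho_0$, evaluated at the history with that outcome deleted. If either placement is in $\mathcal B_1$, this factor is $1+\tilde O(d^{-1/2})$ by (B.4). Hence
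$$|\varpi_t-\varpi_0|\le\tilde O(d^{-1/2})\,\varpi_0+\mathbb P(\mathcal B_1^c\mid\mathcal G_e).$$
Since $\mathbb E\varpi_0^2\le p$ and $\sum_t|\tilde S_t|=\tilde O(d^{-1/2})$, the conditional mean has $L^2$ norm $\tilde O(\sqrt p/d)$. ∎

*Proof of Proposition 2.* Since $p\le n^{-\varepsilon}$, Lemmas B.2 and B.3 bound each norm in Lemma B.1 by $O(\lambda/d)$. The squared distance is therefore $\lesssim(p/T)\,n^2\lambda^2/d^2=\lambda^2/(Tp)$. ∎

### B.6 Completion of the Proof

(a) The claim is trivial if $Tp<1$. Otherwise, for $\theta\in\mathcal N$,
$$\mathrm{KL}(\tilde Q_\theta\,\|\,Q_\theta)\lesssim n^2Mp\Big(\frac{\log T}{Md}\Big)^2\lesssim\frac{\log^2n}{Tp}.$$
Combine Pinsker's inequality with Proposition 2.

(b) Pass to a subsequence along which $\mu$ converges in $[0,\infty]$. If the limit is infinite, there is nothing to prove. Otherwise $Mp\gtrsim\Delta_T^2\gtrsim1$. This forces $T\gtrsim n^\varepsilon$, and hence $Tp\gtrsim\log^2n$. Since $\lambda=o(\log n)$, Proposition 2 gives
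$$\mathbb E_{P_{\theta^*}}\varphi\le\sup_{\theta\in\mathcal N}\mathbb E_{\tilde Q_\theta}\varphi+o(1).$$

The log-likelihood ratio of $\tilde Q_\theta$ to $Q_\theta$ is a sum of independent, uniformly small terms, one for each slot. By (A.4), its variance under either law is $\gamma^2\log^2T/(Mp)+o(1)=\mu^2+o(1)$. Its mean is $-\mu^2/2+o(1)$ under $Q_\theta$ and $\mu^2/2+o(1)$ under $\tilde Q_\theta$. These estimates are uniform on $\mathcal N$. The Lindeberg theorem and the Neyman–Pearson lemma complete the proof. ∎

## Appendix C. Proof of Theorem 2

**Lemma C.1.** *Under the conditions of Theorem 2, there is $Z\rightsquigarrow N(0,1)$ such that, under $P_{\theta^*}$,*
$$U/n=\gamma^2(1+\Delta_T)+\gamma\sqrt{Mp}\,Z+o_P(1+\sqrt{Mp}).$$
*Under $Q_{\theta^*}$ the same holds with $\Delta_T$ replaced by $0$.*

*Proof.* Put $\tilde h_e(\theta)=h_e(\theta)-b_e^\top g$ and
$$F_t(\theta)=\sum_e\tilde h_e(\theta)\big(W_e^t-N_e^t\sigma_e(\theta)\big),\qquad\bar F(\theta)=p\sum_e\tilde h_e(\theta)\big(\sigma_e(\theta^*)-\sigma_e(\theta)\big),$$
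with $F_{-1}=0$. The likelihood equations give $U=F_T(\hat\theta)$. By (A.4), $D\bar F(\theta^*)=0$. The second derivative is
$$D^2\bar F(\theta^*)[v,v]=-2p\sum_e\sigma_e'\,Dh_e[v]\,b_e^\top v-p\sum_eh_e^\perp\sigma_e''(b_e^\top v)^2 .\tag{C.1}$$

Let $\|\cdot\|_*$ be the norm of a multilinear form over arguments in the $\ell_\infty$ unit ball. For bounded $\theta$, formula (1) gives $\|D^k\tilde h_e\|_*\lesssim1$ for $k\le3$. It also gives $|\partial_lh_e|\lesssim\mathbf 1\{l\in e\}+1/n$.

*Concentration of the derivatives.* W.o.p., for $k=1,2$, all $t$, and all $\theta$ with $\|\theta-\theta^*\|_\infty\le\kappa$,
$$\|D^kF_t(\theta)-(t+1)D^k\bar F(\theta^*)\|_*\lesssim(t+1)nd\kappa .\tag{C.2}$$
By the bounds on higher derivatives, it suffices to check this at $\theta^*$, for one round at a time, and with sign vectors as arguments.

Given the earlier rounds, the contribution of one round is a sum of independent bounded terms, each nonzero with probability at most $p$. Its mean is within $O(nd\kappa)$ of the target. By Bernstein's inequality, a deviation of $nd\kappa$ has probability at most $2e^{-cn\lambda^2}$. A union bound over at most $4^n$ choices of signs proves (C.2).

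*One-step expansion.* Taylor expansion with (A.5) and (C.2) yields
$$F_t(\theta^{(t+1)})-F_{t-1}(\theta^{(t)})=\sum_e\tilde h_e(\theta^{(t)})\epsilon_e^t+J_t^\top z_t+\Xi_t+O\Big(\frac{nd\kappa^3}{t+1}\Big),$$
where
$$J_t=\nabla F_{t-1}(\theta^{(t)})-\sum_eG_e^t\tilde h_e(\theta^{(t)})\sigma_e'(\theta^{(t)})b_e,$$
$$\Xi_t=\sum_e\epsilon_e^t\,Dh_e(\theta^{(t)})[z_t]+\tfrac{t+1}2D^2\bar F(\theta^*)[z_t,z_t].$$
Summing the left side over $t$ gives $U$. The error terms sum to $o(n)$.

*The noise term.* The sum $\sum_{t,e}\tilde h_e(\theta^{(t)})\epsilon_e^t$ is a martingale with bounded increments. Its total conditional variance is $Mpn^2(\gamma^2+o_P(1))$. It therefore equals $n\gamma\sqrt{Mp}\,Z$ with $Z\rightsquigarrow N(0,1)$.

*The linear term.* The vector $J_t$ is $\mathcal F_t$-measurable, and $\|J_t\|_\infty\lesssim(t+1)d$. By (C.2), (A.4) and the same Bernstein bound, $\|J_t\|_1\lesssim(t+1)nd\kappa$ w.o.p. So $\sum_tJ_t^\top z_t$ is a martingale whose total conditional variance is
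$$\lesssim\sum_t\frac{\|J_t\|_1\|J_t\|_\infty}{(t+1)^2d}\lesssim\kappa\,Mpn^2 .$$
Hence it is $o_P(n\sqrt{Mp})$.

*The quadratic term.* Given $\mathcal F_t$, the variable $\Xi_t$ is a quadratic form in the independent, centered and bounded variables $\epsilon_e^t$. The bound on $\partial_lh_e$ gives $\sum_eG_e^t(Dh_e[v])^2\lesssim d\|v\|_2^2$ and $\|D^2\bar F(\theta^*)\|\lesssim d$. The matrix of the form thus has rank $O(n)$ and norm $O(1/(t+1))$.

It follows that $\operatorname{Var}(\Xi_t\mid\mathcal F_t)\lesssim n/(t+1)^2$. Replacing every $\Xi_t$ by its conditional mean costs $O_P(\sqrt n)$ in total.

Put $C_*=p\sum_e\sigma_e'Dh_e[\bar H^\dagger b_e]$. By (A.6) and Bernstein's inequality, the first part of $\Xi_t$ has conditional mean $(C_*+O(n\kappa))/(t+1)$ w.o.p. By (A.6) and (C.1), the second part has conditional mean
$$\frac1{t+1}\Big(-C_*+\frac p2\sum_e\sigma_e'h_e^\perp\tau_eR_e+O(n\kappa)\Big).$$
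By (A.3) and (A.4), the two add up to $(n\gamma^2+O(n\kappa+1))/(t+1)$. Summing over $t$ gives $n\gamma^2(1+\Delta_T)+o(n)$, which proves the first claim.

*Genuine data.* Under $Q_{\theta^*}$, merge all rounds into a single round $0$, whose independent units are the $M\binom n2$ slots. Lemmas A.1–A.3 and the argument above apply to this round with $(p,d)$ replaced by $(Mp,Md)$. They use only independence of the slots and the lower bound on $d$. Only the term $t=0$ is present, which proves the second claim. ∎

*Proof of Theorem 2.* All the estimates above are uniform in $\theta^*$. Moving $\theta$ by $\kappa$ in $\ell_\infty$ changes $h_e$ by $O(\kappa)$ and the weights in (2) by a factor $1+O(\kappa)$. So $\hat\gamma=\gamma+o_P(1)$. Also $\bar N/(Mp)\to1$ in probability.

By Lemma C.1, the test rejects under $P_{\theta^*}$ exactly when
$$Z+o_P(1)>\Phi^{-1}(1-\alpha)-\frac{\gamma\,(\Delta_T-\frac14+o_P(1))}{\sqrt{Mp}} .$$
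Under $Q_{\theta^*}$ the same holds with $\Delta_T$ replaced by $0$, so the size is at most $\alpha+o(1)$.

For the power, pass to subsequences. If $\mu\to\infty$, the right side tends to $-\infty$ because $\Delta_T\ge1/2$. If $\mu$ is bounded, then $Mp\to\infty$ as in B.6, and the right side is $\Phi^{-1}(1-\alpha)-\mu+o_P(1)$. ∎

## Appendix D. Proof of Theorem 3

Put $v=\bar H^\dagger b_f/\sqrt{R_f}$ and $\chi_t=v^\top\xi_t$. Then $\|v\|_1\lesssim d^{-1/2}$, $v^\top\bar Hv=1$ and $b_f^\top v=\sqrt{R_f}$. By (M) and Lemma A.3,
$$\frac{b_f^\top(\hat\theta-\theta^*)}{\sqrt{R_f}}=\sum_{t=0}^T\frac{\chi_t}{t+1}+o_P(1).$$
Each comparison contributes $O(d^{-1/2})$ to this sum, and the total conditional variance is $\zeta_T+o_P(1)$. The normal limit follows.

For the lower bound, consider the submodel $\{\theta^*+xv:|x|\le\lambda\}\subset\mathcal N$. By the van Trees inequality, it suffices to show that the Fisher information of $X$ is at most $1/\zeta_T+o(1)$, uniformly on this submodel.

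Fix a point of the submodel and rename it $\theta^*$, keeping the same $v$. Then $v^\top\bar Hv=1+o(1)$. The variables $\chi_t$ are orthogonal, with $\mathbb E\chi_t^2=1+o(1)$.

Put $m_t=\mathbb E[\chi_t\mid X]$. Only round $0$ depends directly on the true scores, so the score function of $X$ is $m_0$. In what follows, $o(1)$ refers to the $L^2$ norm.

**Lemma D.1.** *For each fixed $t<T$, we have $(t+2)m_{t+1}=(t+1)m_t+o(1)$.*

*Proof.* Move an outcome of $e$ from round $t+1$ to an empty slot in round $t$. This preserves $X$ and changes only the estimate $\theta^{(t+1)}$. Let $\varrho_e$ be the factor by which it multiplies the probability of the history.

Put $u_e=y_e^{t+1}-\sigma_e$ and $D=\bar H^\dagger(\xi_{t+1}-\xi_t)/(t+1)$. The first two expansions in B.3 use only Lemmas A.3 and A.4. On $\mathcal A_3$ they give
$$\log\varrho_e=u_e\,b_e^\top\big(K_{t+1}^\dagger\xi_{t+1}-H_t^\dagger\xi_t\big)+\tilde O(1/d).$$
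By (A.6) and (M), w.o.p. we have $\varrho_e-1=u_eb_e^\top D+\tilde O(1/d)$ for all eligible $e$.

Put $\chi_t^*=-v^\top\nabla\ell_t(\theta^*)$ and $\tilde G_e=G_e^{t+1}(1-G_e^t)$. Using the move as a change of variables gives the exact identity
$$\mathbb E[\chi_t^*-\chi_{t+1}^*\mid X]=\mathbb E\Big[\sum_e\tilde G_eu_e(b_e^\top v)(\varrho_e-1)+\sum_eG_e^tG_e^{t+1}(y_e^t-y_e^{t+1})b_e^\top v\ \Big|\ X\Big].\tag{D.1}$$

Histories outside $\mathcal A_3$ contribute $o(1)$. Indeed, reversing the move and using Lemma A.4 shows that $\mathbb E[\tilde G_e\varrho_e\mathbf 1_{\mathcal A_3^c}\mid X]\le\mathbb P(\mathcal A_1^c\mid X)$. The second sum in (D.1) has $L^2$ norm $\tilde O(\sqrt p)$.

Since $\sum_e\tilde G_e|b_e^\top v|\lesssim\sqrt d$, the first sum equals
$$\sum_e\tilde G_eu_e^2(b_e^\top v)(b_e^\top D)+o(1).$$
We substitute $u_e^2=\sigma_e'-\tau_e\epsilon_e^{t+1}+O(\kappa)$ and treat the three parts separately.

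- The $O(\kappa)$ part is $O(\sqrt d\,\kappa^2)=o(1)$.
- Given $\mathcal F_{t+1}$, the $\epsilon^{t+1}$ part is a linear form of variance $O(\kappa^2)$ plus a quadratic form. The diagonal of the quadratic form has absolute sum $O(d^{-1/2})$. Its squared Frobenius norm is $\lesssim d^{-1}\sum_e\tilde G_e(b_e^\top v)^2\lesssim1/d$. This part is therefore $o(1)$.
- The $\sigma_e'$ part is $v^\top\hat HD$, where $\hat H=\sum_e\tilde G_e\sigma_e'b_eb_e^\top$ depends only on the graphs. Matrix Bernstein gives $\|\hat H-\bar H\|=o(d)$ w.o.p. By (M), this part is $(\chi_{t+1}-\chi_t)/(t+1)+o(1)$.

For the left side of (D.1), Lemma A.3 and (M) give
$$\chi_t^*=\chi_t+v^\top\nabla^2\ell_t(\theta^*)\sum_{s<t}z_s+o(1)=\chi_t+\sum_{s<t}\frac{\chi_s}{s+1}+o(1).$$
Hence (D.1) becomes
$$m_t-m_{t+1}-\frac{m_t}{t+1}=\frac{m_{t+1}-m_t}{t+1}+o(1),$$
which is the claim. ∎

For fixed $k\le T$, Lemma D.1 gives $m_t=m_0/(t+1)+o(1)$ for all $t\le k$. Therefore
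$$\zeta_km_0=\mathbb E\Big[\sum_{t\le k}\frac{\chi_t}{t+1}\ \Big|\ X\Big]+o(1).$$
Conditional expectation contracts $L^2$, so $\zeta_k^2\,\mathbb Em_0^2\le\zeta_k+o(1)$.

Along subsequences where $T$ is constant, take $k=T$. Along those where $T\to\infty$, let $k\to\infty$ after $n$. In both cases $\mathbb Em_0^2\le1/\zeta_T+o(1)$. ∎

## Appendix E. Proof of Proposition 1

Take one item from each set, with scores $x_1>x_2>x_3$, and put $\tau_{ij}=\tanh((x_i-x_j)/2)$. Let $a_i=\int\sigma'(x_i-x)\,d\nu(x)$, where $\nu$ is the empirical distribution of the scores. Orient each pair from the higher score to the lower. Then
$$2(h_{12}+h_{23}-h_{13})=\frac{C_2}{a_2}-\frac{C_1}{a_1}-\frac{C_3}{a_3},\tag{E.1}$$
where $C_1=\tau_{13}-\tau_{12}$, $C_2=\tau_{12}+\tau_{23}$ and $C_3=\tau_{13}-\tau_{23}$. All the $C_i$ and $a_i$ are bounded above and below by positive constants depending on $B$ and $c$.

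First replace $\nu$ by a point mass at $x\in[-B,B]$. Then $1/a_i=2+e^{x_i-x}+e^{x-x_i}$. The identities
$$\tau_{ij}(e^{\pm x_i}+e^{\pm x_j})=\pm(e^{\pm x_i}-e^{\pm x_j})$$
show that the exponential terms cancel around the triangle. By the addition formula for $\tanh$, the expression (E.1) equals
$$4(\tau_{12}+\tau_{23}-\tau_{13})=4\tau_{12}\tau_{23}\tau_{13}\gtrsim1 .$$
Equivalently,
$$\Big(\frac{C_1}{a_1}+\frac{C_3}{a_3}\Big)^{-1}-\frac{a_2}{C_2}\gtrsim1 .$$
The left side is concave in $(a_1,a_2,a_3)$. By Jensen's inequality, the bound holds for every probability measure on $[-B,B]$. So (E.1) is bounded below by a positive constant for the actual $\nu$.

The terms $b_e^\top g$ cancel around every triangle. Hence, for each of at least $c^3n^3$ triangles and for every $g$, the sum of $(h_e-b_e^\top g)^2$ over its three edges is $\gtrsim1$. Each pair lies in fewer than $n$ triangles, and $\sigma_e'(\theta)\gtrsim1$. Therefore $\gamma(\theta)^2\gtrsim1$. ∎
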